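# Thresholds for Chaining Predictors on Low-Rank Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Michael (2014) showed that chaining classical predictors, which never retract a prediction, can recover missing values that their parallel use cannot. We determine how far this benefit extends on real-valued data. Let $k<n$ of $n$ attributes be observed, chosen uniformly and independently of their values, and let every $r\le k$ attributes have a joint density. Then a chain of depth $d$ fills in at least one value, and makes no error, with probability at most $dn\binom{n}{k-r}/\binom nk$, whatever its predictors are.

On data of rank $r$ in general position, this bound gives the optimal depth up to polynomial factors, and sharp thresholds follow. With a fixed fraction $\rho<1/2$ observed and rank $a\log n/\log\frac{1-\rho}{\rho}$, the optimal depth is $2$ for $a<1$ and $n^{a-1+o(1)}$ for $a>1$. At rank $Rn$, it jumps from $1$ to exponential as $\rho$ falls below $(1+R)/2$. At rank one, it is $\log_\phi(\log 2n/\log 2k)$ up to an additive constant, where $\phi$ is the golden ratio.

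## Introduction

Consider a table of patients with 1000 real-valued measurements each, all of them generic linear combinations of 100 continuous latent quantities. Each patient has a random 300 of the measurements on record. The other 700 can be computed by solving one linear system. Can they also be recovered by a knowledge base of rules?

Michael (2014) studies this kind of task for *classical* predictors: rules that may abstain, but that never withdraw a prediction when told more. He shows that such a rule cannot be driven by whichever of two attributes happens to be observed, and he gives a three-attribute example in which a second layer of rules overcomes the difficulty. His algorithm for simultaneous learning and prediction (SLAP) builds such layered *policies*, and it is proved complete on stratified data. This leaves a question that comes before any question of learning: *How much of the power lost by using classical predictors can chaining restore?*

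For the table above, any policy that soundly completes half of the patients needs more than $10^{32}$ layers. This holds even when the data distribution is known and the predictors have unlimited complexity.

The reason is a strong form of Michael's observation. If every $r$ attributes have a joint density, then any two sets of observed attributes on which a predictor gives the correct value almost surely share $r$ attributes. On data of rank $r$ the converse holds as well. Designing a policy then becomes a problem about intersecting families of sets. When $k$ of the $n$ attributes are observed at random, the answer is governed by

$$L=\frac{\binom nk}{\binom n{k-r}}=\prod_{j=0}^{r-1}\frac{n-k+r-j}{k-j}.$$

We show that the optimal depth is at least $L/2n$, and we match this on data of rank $r$ up to polynomial factors.

Two different pictures emerge. When a constant fraction of the attributes is observed, the optimal depth passes abruptly from one or two layers to polynomially or exponentially many. When few attributes are observed and the rank is one, which is the natural extension of Michael's example, the progress of an optimal policy follows the Fibonacci recurrence.

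## Preliminaries and Notation

The attributes $x_1,\dots,x_n$ are real-valued. A ***complete assignment*** is a vector $c\in\mathbb R^n$. An ***observed assignment*** $(c,K)$ shows the values $c_K$ of the attributes in $K\subseteq[n]$ and hides the rest. Logarithms are binary unless marked otherwise, and $\phi=(1+\sqrt5)/2$.

A ***predictor*** for $x_i$ is a Borel function $P$ of the other attributes. All the events below are then universally measurable. On $(c,K)$ with $i\notin K$, it predicts $v$ if $P(y)=v$ for every $y$ that agrees with $c$ on $K$. Otherwise it abstains. Such a predictor is classical: enlarging $K$ preserves its prediction.

A ***policy*** of ***depth*** $d$ is a sequence of $d$ layers, each holding at most one predictor per attribute. The predictors in a layer are applied in parallel. Their predictions are written into the missing entries and are never overwritten. A policy of depth $1$ is ***flat***.

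A policy is ***sound*** on $(c,K)$ if every value it writes is the corresponding value of $c$. It is ***complete*** if it leaves nothing missing. These notions are Michael's. We say that the policy ***recovers*** $(c,K)$ if it is both sound and complete on it.

We evaluate policies on fresh assignments, as in Michael's setting of separate training and testing sets. Throughout, $1\le r\le k<n$. The vector $c$ is drawn from a distribution $\mathcal D$, and $K$ is an independent, uniformly random $k$-subset of $[n]$. We write $d^\star$ for the least depth of a policy that recovers $(c,K)$ with probability at least $1/2$.

**Definition 1 (Diffuseness and Rank).** *$\mathcal D$ is **$r$-diffuse** if every $r$ attributes have a joint density. It **has rank $r$** if, in addition, it is supported on an $r$-dimensional linear subspace $V$.*

Our notion of rank thus includes general position. The projection of $V$ on any $r$ attributes is onto, and hence bijective, so any $r$ values determine the rest. A typical example is $c=Gz$, where $z$ is a standard Gaussian vector in $\mathbb R^r$ and every $r\times r$ minor of $G$ is nonzero.

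A family of sets is ***$r$-intersecting*** if any two members, equal or not, share at least $r$ elements. We use two classical theorems on such families.

- An $r$-intersecting family of $k$-sets has no more members than there are $(k-r)$-sets contained in its members (Katona 1964). On the ground set $[n]$, it therefore has at most $\binom n{k-r}$ members.
- If $2k\le n$, a $1$-intersecting family contains at most a $k/n$ fraction of the $k$-subsets of $[n]$ (Erdős, Ko, and Rado 1961).

## Dealing with a Single Predictor

Call $A\subseteq[n]\setminus\{i\}$ a ***certificate*** of a predictor $P$ for $x_i$ at $c$ if $P$ predicts the correct value $c_i$ on $(c,A)$. The certificates may depend on $c$ in an arbitrary way, but their overlaps are constrained.

**Lemma 1 (Certificates Intersect).** *Let $\mathcal D$ be $r$-diffuse, and let $P$ be a predictor for $x_i$. For almost every $c$, the certificates of $P$ at $c$ form an $r$-intersecting family.*

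*Proof.* Fix $A,B\subseteq[n]\setminus\{i\}$ such that $I=A\cap B$ has fewer than $r$ elements. Let $X$ be the set of those $c$ at which both are certificates.

Suppose that $c,c'\in X$ agree on $I$. Then some $y$ agrees with $c$ on $A$ and with $c'$ on $B$, and so $c_i=P(y)=c'_i$.

Hence the projection on $I\cup\{i\}$ of a compact subset of $X$ meets each line in direction $i$ at most once. By Fubini's theorem, this projection has Lebesgue measure zero. The attributes in $I\cup\{i\}$ have a joint density, so inner regularity gives $\Pr[c\in X]=0$. There are only finitely many pairs $A,B$. □

On data of rank $r$, this is the only constraint.

**Lemma 2 (Intersecting Families Give Predictors).** *Let $\mathcal D$ have rank $r$, and let $\mathcal Q$ be an $r$-intersecting family of subsets of $[n]$. For every $i$ there is a predictor for $x_i$ that, on each $(c,K)$ with $c\in V$ and $i\notin K$, never predicts a wrong value, and does predict whenever $K$ contains a member of $\mathcal Q$.*

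*Proof.* Discard the members of $\mathcal Q$ that contain $i$, and add $[n]\setminus\{i\}$. The family remains $r$-intersecting. Set $P(y)=c_i$ if $y$ agrees with some $c\in V$ on a member of the family, and set $P(y)=0$ if there is no such $c$.

Two candidates for $c$ agree on $r$ attributes, so they are equal, and $P$ is well defined. It returns $c_i$ on each $c\in V$, so any prediction on $(c,K)$ is correct. If $K$ contains a member of the family, then $P$ returns $c_i$ on every $y$ that agrees with $c$ on $K$. □

All the policies that we construct consist of such predictors. They are therefore sound for every $c\in V$ and every $K$, and enlarging $K$ can only help them.

## Limits of Chaining Predictors

Chaining helps by letting a predictor use values that earlier predictors have written. The first value to be written gets no such help.

**Theorem 3 (The Barrier to Chaining).** *Let $\mathcal D$ be $r$-diffuse.*

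*(i) A policy that uses $M$ distinct predictors, in any number of layers, is sound and writes at least one value with probability at most $M/L$. In particular, $d^\star\ge L/2n$.*

*(ii) If $2k<n$, a flat policy recovers with probability at most $k/n$. In particular, $d^\star\ge2$.*

*Proof.* Fix a $c$ at which Lemma 1 holds for all predictors of the policy.

(i) The first layer that writes a value is applied to the original $(c,K)$. If the policy is sound, that value is correct, so $K$ is a certificate of one of the $M$ predictors. By Katona's theorem, each predictor has at most $\binom n{k-r}$ certificates of size $k$. A policy of depth $d$ has $M\le nd$.

(ii) Suppose that a flat policy recovers both $(c,A)$ and $(c,B)$. Some $i$ lies outside $A\cup B$. Then $A$ and $B$ are both certificates of the predictor for $x_i$, so they intersect. Apply the Erdős–Ko–Rado theorem. □

Part (i) makes no assumption of linearity. In the opening example, each factor of $L$ is at least $7/3$, so $L>10^{36}$ and $d^\star>10^{32}$.

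## Can the Limits be Reached?

We now show that, on data of rank $r$, writing the first values is essentially the only obstacle. Our policies split the attributes into blocks. They first make many independent attempts to fill some block, and then spread the information from whichever block was filled.

### First Seed, Then Spread

The seeding stage uses the intersecting families of Frankl (1978). When $2k\le n+r-2$, put

$$h=\frac{(r+1)(n+2)}{n-2k+2r}.$$

Then $h<n+2$, and $h=O(r)$ if $k/n$ is bounded away from $1/2$ from below.

**Lemma 4 (Seeding).** *Let $2k\le n+r-2$. There is an integer $j\ge0$ with $r+2j+1\le h$ for which the following holds. For each $k$-set $K$, a uniformly random set $W\subseteq[n]$ of size $r+2j$ satisfies $|K\cap W|\ge r+j$ with probability at least $1/(hL)$.*

*Proof.* Let $\sigma=(k-r+1)/(n+2)$, so that $h(1-2\sigma)=r+1$. Take $j=\lfloor h\sigma\rfloor$ and $m=r+2j$. Then $m+1\le r+1+2h\sigma=h$, and in particular $m\le n$. By symmetry, we may fix $W$ and draw $K$ at random.

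For a uniform $(k-r)$-set $B$, the variable $|B\cap W|$ is hypergeometric and has a mode at $\lfloor(m+1)\sigma\rfloor$. This mode is $j$, because

$$(m+1)\sigma-j=(1-2\sigma)(h\sigma-j)\in[0,1).$$

So at least $\binom n{k-r}/(m+1)$ sets $B$ have exactly $j$ elements in $W$. The injective map $B\mapsto B\triangle W$ turns them into $k$-sets with $r+j$ elements in $W$. □

The $(r+j)$-subsets of $W$ form an $r$-intersecting family. By Lemma 2, one layer can therefore fill any chosen block whenever $|K\cap W|\ge r+j$.

Spreading is harder than it looks. A single predictor cannot copy from whichever block happens to be known, since distinct blocks do not intersect. The policy must first create the intersections.

**Lemma 5 (Spreading).** *Let $\mathcal D$ have rank $r$. Fix $N$ disjoint blocks of $r$ attributes each, and call $u\ge1$ of them sources. There is a policy of depth at most*

$$\log_\phi\frac{\log 2N}{\log(2N/u)}+12$$

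*that is sound on $V$, and is complete whenever some source is fully known.*

*Proof.* For each source $s$ we maintain a union of blocks $K(s)$ that is guaranteed to be known if $s$ was known at the start. Initially $K(s)$ is the block $s$.

Call a set $X$ of sources *linked* if the sets $K(s)$, for $s\in X$, pairwise share a block. Singletons are linked, and linked sets remain linked. If $X$ is linked, Lemma 2 lets one layer add any chosen block to $K(s)$ for all $s\in X$. We call this *assigning* $X$ to that block. Each block can be assigned one set per layer. Once the set of all sources is linked, one more layer fills every attribute.

Number the sources from $0$. A *$b$-interval* is the set of sources $s$ with a given value of $\lfloor s/2^b\rfloor$. Seven initial layers link every $3$-interval, by assigning its other members in turn to its first member. Put

$$\ell=\lceil\log u\rceil,\qquad \lambda=\lfloor\log N\rfloor-1-\ell\ge-2.$$

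If $\ell\le3$, we are done. Otherwise define the nondecreasing sequence

$$b_0=b_1=3,\qquad b_j=\min\{\ell,\ b_{j-1}+b_{j-2}+\lambda\}.$$

Number the remaining layers from $1$, and set aside two disjoint pools of $\lfloor N/2\rfloor$ blocks, which may include sources. We show by induction that every $b_j$-interval is linked after layer $j$. This already holds for $j=0,1$.

For $j\ge2$, consider the pairs $(X,Y)$ of a $b_{j-2}$-interval and a $b_{j-1}$-interval inside a common $b_j$-interval. Their number is at most

$$2^{\ell-b_{j-2}}\,2^{b_j-b_{j-1}}\le2^{\ell+\lambda}\le\lfloor N/2\rfloor.$$

Give each pair its own block from pool $j\bmod2$. Assign $X$ to that block in layer $j-1$, and $Y$ in layer $j$. Both sets are linked in time, and the alternation of pools prevents clashes. Any two sources in a $b_j$-interval now share a block, which completes the induction.

Until $b_j$ reaches $\ell$, the numbers $b_j+\lambda$ obey the Fibonacci recurrence, and so they are at least $(\lambda+3)\phi^{j-1}$. Moreover,

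$$\lambda+3\ge\max\{1,\log(N/u)\}\ge\tfrac12\log(2N/u),\qquad \ell+\lambda\le\log2N.$$

Thus $b_j=\ell$ as soon as $\phi^{j-1}\ge2\log2N/\log(2N/u)$. The total depth is $7+j+1$, and $\log_\phi2<1.5$. □

**Theorem 6 (Matching Policies).** *Let $\mathcal D$ have rank $r$.*

*(i) If $2k\ge n+r-1$, a flat policy recovers with probability $1$.*

*Now let $2k\le n+r-2$, let $0<\omega<1$, and put $\gamma=\ln(2/\omega)$. Recovery with probability at least $1-\omega$ is achieved at depth at most*

*(ii) $\lceil 2r\gamma hL/n\rceil+\log_\phi\log2n+12$, and also at depth at most*

*(iii) $\lceil 2z\gamma hL/n\rceil+1$, provided that $z=\lceil8(n/k)(r+\ln(2n/\omega))\rceil$ is at most $n$.*

*Proof.* (i) The $k$-subsets of $[n]\setminus\{i\}$ pairwise share at least $2k-(n-1)\ge r$ elements. Apply Lemma 2 for each $i$.

(ii) Form $N=\lfloor n/r\rfloor\ge n/2r$ blocks of size $r$. In each of $\lceil\gamma hL/N\rceil$ layers, let each block use an independent random set $W$ from Lemma 4. For any fixed $K$, all attempts fail with probability at most $e^{-\gamma}=\omega/2$. Hence some fixed choice of the sets $W$ fills a block for all but an $\omega/2$ fraction of the sets $K$. Finish with Lemma 5, taking $u=N$.

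(iii) Seed in the same way, using $\lfloor n/z\rfloor\ge n/2z$ blocks of size $z$. A block has $zk/n\ge 8(r+\ln(2n/\omega))$ observed attributes in expectation. The Chernoff bound, which applies to sampling without replacement (Hoeffding 1963), shows that it has fewer than $r$ with probability at most $\omega/2n$.

So, except with probability $\omega$, the known set after seeding contains one whole block and at least $r$ attributes of every block. The sets with this property form an $r$-intersecting family, because the whole block of one meets the other in at least $r$ attributes. By Lemma 2, one more layer completes the assignment. □

### Scenario 1: Many Observed Values

Let $H$ denote the binary entropy function.

**Corollary 7 (Thresholds).** *Fix $0<\rho<1$. Let $k=\lfloor\rho n\rfloor$, let $\mathcal D$ have rank $r$, and let $n\to\infty$.*

*(i) Suppose that $\rho<1/2$ and $r=(a+o(1))\log_\kappa n$, where $\kappa=(1-\rho)/\rho$ and $a\ge0$ is fixed. Then $d^\star=2$ for large $n$ if $a<1$, and $d^\star=n^{a-1+o(1)}$ if $a\ge1$.*

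*(ii) Suppose that $r=\lfloor Rn\rfloor$ for a fixed $0<R<\rho$. If $\rho>(1+R)/2$, then $d^\star=1$ for large $n$. If $\rho<(1+R)/2$, then*

$$d^\star=2^{(H(\rho)-H(\rho-R)+o(1))\,n},$$

*and $H(\rho)-H(\rho-R)>0$.*

*Proof.* (i) Each factor of $L$ is $\kappa(1+O(r/n))$, so $L=n^{a+o(1)}$. With $\omega=1/2$, both $h$ and $z$ are $O(\log n)$. Combine Theorem 3 with Theorem 6(iii).

(ii) The first case is Theorem 6(i). In the second, $L=2^{(H(\rho)-H(\rho-R)+o(1))n}$, and the exponent is positive because $\rho-R<\min\{\rho,1-\rho\}$. Combine Theorem 3 with Theorem 6(ii). □

The corollary also holds when each attribute is observed independently with probability $\rho$. Indeed, $|K|$ is then within $n^{2/3}$ of $\rho n$ with probability $1-o(1)$, and the estimates of $L$ are uniform over this range. For the lower bounds, condition on $|K|$. For the upper bounds, take $\omega=1/n$ and use the policy built for the low end of the range.

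### Scenario 2: Few Observed Values

Suppose now that all attributes are copies, or nonzero multiples, of one unknown quantity, and that only a few are observed. Theorem 3 then gives little, since seeding is easy. The cost lies in spreading, and we show that Lemma 5 is optimal.

**Theorem 8 (Golden-Ratio Depth).** *Let $\mathcal D$ have rank one, and let $\Lambda=\log2n/\log2k$. For all $1\le k<n$,*

$$\log_\phi\Lambda-5\ \le\ d^\star\ \le\ \log_\phi\Lambda+14.$$

*Proof.* For the upper bound, apply Lemma 5 with $N=n$ and $u=\lceil n/k\rceil$. The set $K$ misses all sources with probability at most $(1-u/n)^k\le1/e$. Also $2N/u\ge\max\{2,k\}\ge\sqrt{2k}$, so the ratio in that lemma is at most $2\Lambda$.

For the lower bound, take a policy of depth $d$ that recovers with probability at least $1/2$. Let $\mu$ be the uniform measure on $k$-sets. Fix a $c$ at which Lemma 1 holds for all its predictors, and for which

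$$U=\{A:\text{the policy recovers }(c,A)\}$$

has $\mu(U)\ge1/2$. For $A\in U$, let $K_t(A)$ be the set of attributes known after $t$ layers. Define

$$T_{i,t}=\{A\in U:i\in K_t(A)\},\qquad C_{i,t}=T_{i,t}\setminus T_{i,t-1}.$$

Say that $A$ and $B$ *meet at time $t$* if $K_t(A)\cap K_t(B)\ne\emptyset$. All values written for members of $U$ are correct. Lemma 1 therefore gives:

$$\text{any two members of }C_{i,t}\text{ meet at time }t-1.\tag{1}$$

Put $g_{-1}=k$, $g_0=k^2$, and $g_t=2^{t+5}g_{t-1}g_{t-2}$. We construct sets $U=U_0\supseteq U_1\supseteq\dots\supseteq U_d$ such that $\mu(U_{t-1}\setminus U_t)\le2^{-t-2}$ and

$$\mu\{B\in U_t:B\text{ meets }A\text{ at time }t\}\le g_t/n\quad\text{for all }A\in U_t.\tag{2}$$

At time $0$, property (2) follows by a union bound from $\mu(T_{i,0})\le k/n$.

Assume (2) at all times before $t$. By (1), we have $\mu(C_{i,j}\cap U_{j-1})\le g_{j-1}/n$ for $1\le j\le t$. Summing over $j<t$ and adding $T_{i,0}$ gives

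$$\mu(T_{i,t-1}\cap U_{t-1})\le\frac{g_{-1}+\dots+g_{t-2}}n\le\frac{2g_{t-2}}n.\tag{3}$$

Consider two members of $U_{t-1}$ that first meet at time $t$, at attribute $i$. They cannot both lie in $T_{i,t-1}$. By (1), they cannot both lie in $C_{i,t}$ either. So one lies in each. The ordered pairs in $U_{t-1}$ that meet at time $t$ therefore have measure at most

$$\frac{g_{t-1}}n+2n\cdot\frac{2g_{t-2}}n\cdot\frac{g_{t-1}}n\le\frac{5g_{t-1}g_{t-2}}n.$$

Obtain $U_t$ by deleting each $A$ that meets, at time $t$, a part of $U_{t-1}$ of measure more than $g_t/n$. By Markov's inequality, this deletes measure at most $5\cdot2^{-t-5}\le2^{-t-2}$. The construction is complete.

We have $\mu(U_d)\ge1/4$, and completeness gives $U_d\subseteq T_{1,d}$. The argument for (3), with $t=d+1$, now yields $g_{d-1}\ge n/8$.

The numbers $a_t=\log g_t+t+8$ satisfy $a_t=a_{t-1}+a_{t-2}$, with $a_{-1}=\log k+7$ and $a_0=2\log k+8$. Hence $a_t\le7\phi^{t+1}\log2k$, and

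$$\log2n\le a_{d-1}\le7\phi^d\log2k.$$

The claim follows, since $\log_\phi7<5$. □

With one observed copy, the optimal depth is thus $\log_\phi\log n+O(1)$. With $n^\varepsilon$ observed copies, it is $\log_\phi(1/\varepsilon)+O(1)$ for large $n$.

## Finite Precision

Lemma 1 asks for exact predictions of continuous values. We show that the threshold at $\rho=(1+R)/2$ does not depend on this idealization.

**Definition 2 (Approximate Diffuseness).** *$\mathcal D$ is **$(r,\tau,\theta)$-diffuse** if, conditionally on any fewer than $r$ other attributes, each attribute lies in any given closed interval of length $2\tau$ with probability at most $\theta$.*

The attribute domains may now be finite. A uniform Reed–Solomon codeword of dimension $r$ over a field of size $q$ is $(r,0,1/q)$-diffuse. A Gaussian vector is $(r,\tau,\tau/s)$-diffuse if the relevant conditional standard deviations are at least $s$.

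We need a form of reverse hypercontractivity (Mossel, Oleszkiewicz, and Sen 2013). For completeness we prove it by coupling, in the style of Marton (1986).

**Lemma 9 (Correlated Pairs).** *Let $\nu$ be a distribution on $\{0,1\}^2$ whose four probabilities are at least $\eta>0$, and whose marginals are both Bernoulli$(\rho)$. Let $\mu_\rho$ be the product Bernoulli$(\rho)$ measure on $\{0,1\}^n$. Every $\mathcal F\subseteq\{0,1\}^n$ satisfies $\nu^n(\mathcal F\times\mathcal F)\ge\mu_\rho(\mathcal F)^{4/\eta}$.*

*Proof.* Assume that $\mathcal F\neq\emptyset$. Generate two samples from $\mu_\rho(\cdot\mid\mathcal F)$ together, one coordinate at a time. Let $a$ and $b$ be the conditional probabilities that their next bits are $1$, each given its own past. Draw a pair of bits from $\nu$, and correct each bit by a maximal coupling so that the marginals become $a$ and $b$.

The resulting law $\nu'$ is within total variation distance $|a-\rho|+|b-\rho|$ of $\nu$. Bounding relative entropy by the $\chi^2$ divergence, and then using Pinsker's inequality, gives

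$$\mathrm{KL}(\nu'\|\nu)\le\tfrac2\eta\big(|a-\rho|+|b-\rho|\big)^2\le\tfrac2\eta\big(\mathrm{KL}(a\|\rho)+\mathrm{KL}(b\|\rho)\big).$$

By the chain rule, the joint law of the two samples has relative entropy at most $(4/\eta)\ln(1/\mu_\rho(\mathcal F))$ with respect to $\nu^n$. That law is supported on $\mathcal F\times\mathcal F$, so its relative entropy is at least $\ln(1/\nu^n(\mathcal F\times\mathcal F))$. □

**Theorem 10 (The Barrier at Finite Precision).** *Fix $0<R<\rho<(1+R)/2$. There is a $\beta>0$ such that the following holds for large $n$, with $r=\lfloor Rn\rfloor$ and $k=\lfloor\rho n\rfloor$. If $\mathcal D$ is $(r,\tau,\theta)$-diffuse, then a policy with $M$ distinct predictors writes at least one value, and writes only values within $\tau$ of the truth, with probability at most $2M(\theta+e^{-\beta n})^\beta$.*

*Proof.* Fix a predictor for $x_i$. Let $\mathcal F_c$ consist of the sets $A$ for which it predicts, on $(c,A\setminus\{i\})$, a value within $\tau$ of $c_i$.

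Suppose that $|A\cap B|<r$. As in Lemma 1, two assignments that agree on $(A\cap B)\setminus\{i\}$, and that both have $A,B\in\mathcal F_c$, receive the same prediction. Their values of $x_i$ thus differ by at most $2\tau$. It follows that $\Pr_c[A,B\in\mathcal F_c]\le\theta$.

Choose $\sigma$ with $\max\{0,2\rho-1\}<\sigma<R$. Let $\nu$ have marginals $\rho$ and $\nu(1,1)=\sigma$. Its least probability $\eta$ is positive. Under $\nu^n$, Hoeffding's inequality gives $\Pr[|A\cap B|\ge r]\le e^{-\beta'n}$ for some $\beta'>0$ and all large $n$. Jensen's inequality and Lemma 9 now give

$$\big(\mathbb E_c\,\mu_\rho(\mathcal F_c)\big)^{4/\eta}\le\mathbb E_c\,\nu^n(\mathcal F_c\times\mathcal F_c)\le\theta+e^{-\beta'n}.$$

The family $\mathcal F_c$ is closed upwards, and a Binomial$(n,\rho)$ variable is at least $k$ with probability at least $1/2$. So the fraction of $k$-sets in $\mathcal F_c$ is at most $2\mu_\rho(\mathcal F_c)$.

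As in Theorem 3, the first value written requires $K\in\mathcal F_c$ for one of the $M$ predictors. Take a union bound, with $\beta=\min\{\beta',\eta/4\}$. □

The flat policy of Theorem 6(i) works over any field. For Reed–Solomon data with symbols of $\log^2n$ bits, the threshold therefore already separates depth $1$ from superpolynomial depth.

## Applications and Implications

The first implication concerns SLAP. Michael proves that it is unsound with probability at most $\varepsilon$, and that it is complete on stratified data when its base algorithm is focused. By Theorem 3, on $r$-diffuse data any policy of depth $d$ with that soundness is complete with probability at most $\varepsilon+nd/L$. When $L$ is superpolynomial, no base algorithm and no amount of training data can extend the completeness guarantee to polynomial depth. This would remain true even if SLAP were made efficient at such depths, a question that Michael leaves open.

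Second, Michael measures the *performance* of a policy by the sum of its soundness and completeness. The empty policy scores $1$, and on data of rank $r$ a linear solve scores $2$. A policy with $M$ distinct predictors scores at most $1+M/L$. In particular, learning one predictor per attribute and reapplying it in every layer scores at most $1+n/L$. Unlike the cryptographic barrier in his Theorem 8, this one is unconditional and concerns the existence of policies.

Third, optimal rules for linear data are nonlinear. An affine predictor needs all of its variables to be known. If it is correct with positive probability, then by Lemma 1 it has at least $r$ variables, so it predicts with probability at most $\rho^r$. Affine rules thus meet the barrier by rank $\log_{1/\rho}n$, a constant factor below the threshold in Corollary 7(i).

Fourth, Michael requires predictors to be computable in polynomial time. Our lower bounds do not use this. Counting arithmetic operations and comparisons, our predictors meet the requirement in the following cases.

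- The spreading predictors always do, since they need to try at most $n$ sets or blocks.
- The seeding predictors do when $h=O(\log n)$, by exhaustive search. This covers Corollary 7(i).
- The seeding and flat predictors do when $V$ consists of the value lists of polynomials of degree less than $r$, by Reed–Solomon decoding (Welch and Berlekamp 1986).

In the remaining cases we claim only existence.

Finally, the barrier depends on soundness being required of *every* written value, as it is in Michael's definition. Suppose that only one target attribute is scored. A first layer can write $0$ into all other missing entries, and a second can solve for the target from the nonzero ones. This is the constant-imputation device of Josse et al. (2019). On data of rank $r$ it succeeds almost surely. Deliberately wrong intermediate values can therefore reduce the required depth from exponential to two.

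## Conclusions and Related Work

On low-rank real-valued data with randomly missing values, chaining restores only a small and precisely delimited part of the power that classical predictors give up. The closest earlier results are Lemma 1 and Theorem 2 of Michael (2014), which separate one layer from two. Our Lemma 1 extends his, and its first step is the familiar fact that certificates for different outputs must conflict (Buhrman and de Wolf 2002). We know of no earlier depth bounds for arbitrary classical predictors on the data studied here.

Schwartz and Vardy (2006) bound the number of parity checks needed for iterative erasure decoding, including exponential lower bounds and bounds for MDS codes. They count the erasure patterns that one check can serve, and Theorem 3 follows that pattern. Their checks are linear. Our bound covers all classical rules, including those whose useful patterns vary with the observed values, and the matching policies show that nonlinear rules change the threshold.

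The combinatorial ingredients are established ones. The bound $\binom n{k-r}$ follows from Katona (1964). The seeding families, and their analysis by reflection, go back to Frankl (1978), and Ahlswede and Khachatrian (1997) proved that the best of these families is extremal. The last layer in Theorem 6(iii) uses a grid quorum system (Cheung, Ammar, and Ahamad 1992; Malkhi and Reiter 1998). Fibonacci growth also appears in the parallel computation bounds of Cook, Dwork, and Reischuk (1986), for a different model and at logarithmic rather than doubly logarithmic depth.

For Boolean attributes, Bessiere et al. (2009) and Ikenmeyer et al. (2019) derive limits on propagation and on hazard-free evaluation from monotone circuit lower bounds. Those results rest on the cost of computing, whereas ours allow each predictor unlimited computation. Le Morvan et al. (2020) show that optimal regression with missing Gaussian features can involve a separate linear model for each missingness pattern. Their predictors read the pattern directly, and so are not classical.

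Our lower bounds need continuous or large domains, and they say nothing about Boolean data. A factor of order $rh$, together with an additive $O(\log\log n)$, also remains between Theorems 3 and 6. Removing it would locate the transition in Corollary 7(i) more finely. It would also be interesting to know whether the law of Theorem 8 has a counterpart at every fixed rank.
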